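# Deduction, Induction, and the Liar: A Short Proof that the Hierarchies Do Not Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan arrange the generalized logical consequences of a theory in levels, beginning with deduction and induction. Their main theorem exhibits a paradigm whose uniform hierarchy has a first-order sentence separating $\Pi_n$ from $\Sigma_n$ for every $n\ge 1$. Their proof assumes the Borel hierarchy theorem and codes hard Borel sets into the models of an infinite theory. We give a direct proof, with three symbols and no axioms. One induction shows that certain sentences can simultaneously be made to agree with any prescribed sentences of their level, so that a collapse would produce a liar sentence. No topology and no earlier theorem is used. The same construction yields a single theory over which all the finite levels are separated.

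## 1 Introduction

Consider first what it takes to give up a belief. The statement that all objects have some property may never be established by finitely many observations, but if it is false then one observation refutes it. A more complex statement may escape refutation by observations and still be refuted, whenever it is false, by finitely many true statements of the first kind. Continuing in this way gives the uniform hierarchy of Martin, Sharma and Stephan [5]. Two questions are then natural:

1. Does every step add something, or does the process come to a halt after finitely many steps?
2. If every step adds something, can this be seen from the notion of refutation alone?

The first question is answered by Proposition 9 of [5]: in a suitable paradigm, every finite level is separated from its dual by a first-order sentence. The proofs of [5] culminate in this result, and we refer to it as the main theorem. (The statements on learning that follow it are announced there without proof, and are not our subject.) The original proof takes sets of exact Borel class from the Borel hierarchy theorem (see [7]), codes basic open sets by terms, axiomatizes the resulting structures, and translates sentences back into Borel sets. It also relies on a double induction over prenex formulas.

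We answer the second question. Take a constant $0$, a pairing symbol and a predicate $P$, and set

$$\pi_0(x)=Px,\qquad \pi_{n+1}(x)=\forall y_n\,\neg\pi_n(\langle x,y_n\rangle).$$

Fix $n\ge1$ and prescribe, for every closed term $t$, a condition of level $\Pi_n$. We show that in some Herbrand structure, each $\pi_n(t)$ is true exactly when the condition prescribed for $t$ is. So $\neg\pi_n(0)$ cannot be a condition of that level.

Several ingredients have a history. The sentences $\pi_n(t)$ express the alternating tree functions of infinite circuit theory. Sipser [6] separated the finite Borel classes by restricting the inputs of circuits, and Leach [4] has recently extended that method to all countable levels. Closest to our argument are the proofs by fixed points, in which one reduces the complement of a complete set to the set itself and observes that the reduction can have no fixed point. For Borel sets this idea goes back to Engelking, Holsztyński and Sikorski [2]. Arnold [1] used it, with contractions and Banach's theorem, for the $\mu$-calculus. The recursion in our base case is the mechanism behind that use of Banach's theorem, and it also recalls Kripke's grounded sentences [3].

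The diagonal idea is therefore not ours. The simplification comes from doing the induction on the solvability of a whole system of equivalences, indexed by the terms themselves. The inductive step is then just a reindexing. There is no universal set, normal form, reduction or restriction to construct, and nothing to translate between topology and logic.

Sections 2 and 3 fix the notation and recall the definitions. Section 4 contains the whole proof of the main theorem. Section 5 draws consequences for the hierarchies of generalized logical consequences and for the Borel hierarchy.

## 2 Notation

Let $V$ be the vocabulary, without equality, that consists of a constant $0$, a binary function symbol $\langle\cdot,\cdot\rangle$ and a unary predicate symbol $P$. The letters $r,s,t,u$ range over closed terms. Every closed term other than $0$ is $\langle t,u\rangle$ for exactly one pair $t,u$. There are finitely many closed terms of each length, and infinitely many in all. The *basic sentences* are the sentences $Pt$ and $\neg Pt$.

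A *Herbrand structure* has the closed terms as its individuals, each denoting itself. It is specified by an arbitrary assignment of truth values to the sentences $Pt$.

We fix any countable fragment $\mathcal L$ of $\mathcal L^V_{\omega_1\omega}$, that is, a countable set of formulas that includes the first-order ones and is closed under subformulas, boolean operations and quantification. A *sentence* is a closed member of $\mathcal L$. We set ${\sim}\varphi=\psi$ if $\varphi$ is a negation $\neg\psi$, and ${\sim}\varphi=\neg\varphi$ otherwise. A set of sentences is *true* in a structure if all its members are, and *false* otherwise.

## 3 Components of the paradigm

A paradigm in the sense of [5] specifies a vocabulary, a language, and the possible worlds, observations and theories. Ours is $\mathcal P=(V,\mathcal L,\mathcal W,\mathcal O,\mathcal T)$, where:

- $\mathcal W$, the set of *worlds*, consists of all Herbrand structures, that is, of the Herbrand models of the empty theory;
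- $\mathcal O$ is the set of basic sentences;
- $\mathcal T$ consists of the sets $T_{\mathfrak M}=\{\varphi\in\mathcal O\mid \mathfrak M\models\varphi\}$ for $\mathfrak M\in\mathcal W$.

The last clause says that $\mathcal P$ is *standard*. We write $E\models_{\mathcal W}\varphi$ if $\varphi$ is true in every world in which $E$ is true. Here are the finite levels of the uniform hierarchy [5, Definition 7].

**Definition 1.** Set $\widetilde\Sigma_0=\mathcal O$. For $n\ge1$, a sentence $\varphi$ is in $\widetilde\Sigma_n$ iff for some $k<n$, every world that satisfies $\varphi$ satisfies a finite $E\subseteq\widetilde\Pi_k$ with $E\models_{\mathcal W}\varphi$. For all $n$, set $\widetilde\Pi_n=\{{\sim}\varphi\mid\varphi\in\widetilde\Sigma_n\}$.

It is convenient to read this definition in terms of refutation.

**Definition 2.** Let $D$ and $E$ be finite sets of sentences. We say that $E$ *refutes* $D$ if $D\cup E$ is true in no world. We say that $D$ is *$n$-refuted in* a world $\mathfrak M$ if some finite subset of $\widetilde\Pi_n$ that is true in $\mathfrak M$ refutes $D$. These terms apply to a sentence $\chi$ through the set $\{\chi\}$.

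## 4 The uniform hierarchy

We begin by unfolding Definition 1.

**Lemma 1.** *Let $n\in\mathbb N$.*

1. *$\widetilde\Pi_n\subseteq\widetilde\Pi_{n+1}$.*
2. *A sentence is in $\widetilde\Pi_{n+1}$ iff it is $n$-refuted in every world in which it is false.*
3. *A finite $D\subseteq\widetilde\Pi_{n+1}$ is true in a world iff it is not $n$-refuted in that world.*

*Proof.* We have $\widetilde\Sigma_0=\widetilde\Pi_0\subseteq\widetilde\Sigma_1$, by taking $E=\{\varphi\}$. For $n\geq 1$ we have $\widetilde\Sigma_n\subseteq\widetilde\Sigma_{n+1}$, by keeping the same $k$. This gives 1, and shows that $k=n$ can always be used in the definition of $\widetilde\Sigma_{n+1}$. That definition respects logical equivalence, so $\chi\in\widetilde\Pi_{n+1}$ iff $\neg\chi\in\widetilde\Sigma_{n+1}$, which is 2. As for 3, a true set cannot be refuted by a true set, while a false $D$ has a false member, which is $n$-refuted by 2. ∎

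Now consider the formulas $\pi_n$ of the introduction. In every world,

$$\pi_{n+1}(t)\text{ is true iff there is no }u\text{ such that }\pi_n(\langle t,u\rangle)\text{ is true.}\tag{$*$}$$

The next lemma is the heart of the proof.

**Lemma 2.** *Let $n\ge1$, and for every closed term $t$ let $D_t$ be a finite subset of $\widetilde\Pi_n$. There is a world $\mathfrak M$ such that for all $t$,*

$$\mathfrak M\models\pi_n(t)\quad\text{iff}\quad\mathfrak M\models D_t .$$

*Proof.* We use induction on $n$.

*1st Case: $n=1$.* We decide the sentences $Ps$ by recursion on the length of $s$. Let $E_s$ be the finite set of basic sentences that have been made true about terms shorter than $s$. Make $P0$ false, and

$$\text{make }P\langle t,u\rangle\text{ true iff }E_{\langle t,u\rangle}\text{ refutes }D_t .$$

Call the resulting world $\mathfrak M$, and fix $t$. Each $E_{\langle t,u\rangle}$ is true in $\mathfrak M$, and every finite set of basic sentences true in $\mathfrak M$ is included in $E_{\langle t,u\rangle}$ when $u$ is long enough. So by $(*)$, $\pi_1(t)$ is true in $\mathfrak M$ iff $D_t$ is not $0$-refuted in $\mathfrak M$. By Lemma 1, this holds iff $D_t$ is true in $\mathfrak M$.

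*2nd Case: from $n$ to $n+1$.* Let the $D_t$ be finite subsets of $\widetilde\Pi_{n+1}$. For each $t$, the finite subsets of $\widetilde\Pi_n$ that refute $D_t$ form a countable family, which is nonempty because it contains $\{P0,\neg P0\}$. List this family as $D'_{\langle t,u\rangle}$, with $u$ ranging over all closed terms and repetitions allowed. Set $D'_0=\emptyset$, and let $\mathfrak M$ be the world that the inductive hypothesis provides for the sets $D'_s$. By $(*)$, $\pi_{n+1}(t)$ is true in $\mathfrak M$ iff no $D'_{\langle t,u\rangle}$ is true in $\mathfrak M$, that is, iff $D_t$ is not $n$-refuted in $\mathfrak M$. By Lemma 1, this holds iff $D_t$ is true in $\mathfrak M$. ∎

The main theorem follows at once.

**Proposition 1** ([5, Proposition 9]). *For some finite vocabulary without equality and some first-order theory, the standard paradigm that has the Herbrand models of the theory as worlds and the basic sentences as observations satisfies the following, whatever the countable fragment $\mathcal L$. For every $n\ge1$, some first-order $\Pi_n$ sentence lies in $\widetilde\Pi_n\setminus\widetilde\Sigma_n$.*

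*One can take the vocabulary $V$, the empty theory, and the sentences $\pi_n(0)$.*

*Proof.* Moving the negations inward turns $\pi_n(0)$ into a first-order prenex sentence with $n$ alternating quantifiers, the first of them universal. So it is $\Pi_n$.

By induction on $n$, every $\pi_n(t)$ is in $\widetilde\Pi_n$. Indeed $\pi_0(t)$ is basic, and in a world where $\pi_{n+1}(t)$ is false, some $\pi_n(\langle t,u\rangle)$ is true and refutes it, so Lemma 1 applies.

Suppose that $n\geq1$ and $\pi_n(0)\in\widetilde\Sigma_n$. Then $\neg\pi_n(0)\in\widetilde\Pi_n$. Lemma 2, with $D_t=\{\neg\pi_n(0)\}$ for all $t$, gives a world in which $\pi_n(0)$ is true iff it is false. This is a contradiction. ∎

## 5 Connections with other hierarchies

The proof of the main theorem is complete. In [5], the theorem is then carried over to the hierarchies of generalized logical consequences, by means of a result that is stated without proof (Proposition 7 there). We supply a full argument for this transfer in our paradigm.

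The only model of $T_{\mathfrak M}$ in $\mathcal W$ is $\mathfrak M$. So the generalized logical consequences of $T_{\mathfrak M}$ are the sentences true in $\mathfrak M$, and Definitions 4 and 5 of [5] take the following form. The finite piece of evidence that they mention separately can be included in $H$.

**Definition 3.** Let $\mathfrak M$ be a world and $T=T_{\mathfrak M}$. Set $\Sigma_0(T)=\Pi_0(T)=T$. For a sentence $\varphi$:

1. $\varphi\in\Sigma_{n+1}(T)$ iff $H\models_{\mathcal W}\varphi$ for some finite $H\subseteq\bigcup_{k\le n}\Pi_k(T)$;
2. $\varphi\in\Pi_{n+1}(T)$ iff $\mathfrak M\models\varphi$ and there is a finite $H\subseteq\Sigma_{n+1}(T)$ such that $\neg\varphi\in\Sigma_{n+1}(T_{\mathfrak N})$ for every world $\mathfrak N$ that satisfies $H\cup\{\neg\varphi\}$.

Call $E$ an *$n$-certificate* for $\varphi$ in $\mathfrak M$ if $E$ is a finite subset of $\widetilde\Pi_n$, $E$ is true in $\mathfrak M$, and $E\models_{\mathcal W}\varphi$. Such a certificate exists iff $\neg\varphi$ is $n$-refuted in $\mathfrak M$.

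**Lemma 3.** *For all $n\in\mathbb N$ and all worlds $\mathfrak M$:*

1. *every member of $\widetilde\Pi_n$ that is true in $\mathfrak M$ belongs to $\Pi_n(T_{\mathfrak M})$;*
2. *every member of $\Pi_n(T_{\mathfrak M})$ has an $n$-certificate in $\mathfrak M$;*
3. *a sentence belongs to $\Sigma_{n+1}(T_{\mathfrak M})$ iff it has an $n$-certificate in $\mathfrak M$.*

*Proof.* We use induction on $n$, for all worlds together. Clauses 1 and 2 are trivial for $n=0$.

Assume 1 and 2 up to $n$. By 1, an $n$-certificate can serve as $H$ in the definition of $\Sigma_{n+1}(T_{\mathfrak M})$. Conversely, by 2 and Lemma 1, each member of such an $H$ has an $n$-certificate, and the union of these is an $n$-certificate for any consequence of $H$ in $\mathcal W$. This proves 3 for $n$.

Clause 1 for $n+1$ follows from 3 and Lemma 1, with $H=\emptyset$.

For clause 2, let $\varphi\in\Pi_{n+1}(T_{\mathfrak M})$, with $H$ as in Definition 3. By 3, some finite $E\subseteq\widetilde\Pi_n$ is true in $\mathfrak M$ and entails in $\mathcal W$ every member of $H$. Let $\chi$ be the conjunction of the members of $E\cup\{\varphi\}$. It is true in $\mathfrak M$ and entails $\varphi$, so it suffices to show that $\chi\in\widetilde\Pi_{n+1}$. Let $\chi$ be false in a world $\mathfrak N$. If $E$ is false in $\mathfrak N$, then $E$ is $n$-refuted there by Lemma 1, since $E\subseteq\widetilde\Pi_{n+1}$. Otherwise $\mathfrak N$ satisfies $H\cup\{\neg\varphi\}$, so $\neg\varphi\in\Sigma_{n+1}(T_{\mathfrak N})$, and $\varphi$ is $n$-refuted in $\mathfrak N$ by 3. In both cases $\chi$ is $n$-refuted in $\mathfrak N$, and Lemma 1 applies. ∎

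We obtain the separation that Propositions 9 and 10 of [5] give together.

**Corollary 1.** *For every $n\ge1$ there is $T\in\mathcal T$ with $\pi_n(0)\in\Pi_n(T)\setminus\Sigma_n(T)$.*

*Proof.* Since $\pi_n(0)\notin\widetilde\Sigma_n$, it is true in some world $\mathfrak M$ in which it has no $(n-1)$-certificate. Since $\pi_n(0)\in\widetilde\Pi_n$, Lemma 3 shows that $T_{\mathfrak M}$ is as required. ∎

Here, as in [5], the theory may depend on $n$. This dependence disappears if the construction of Lemma 2 is run for all $n$ side by side. In the manner of Gödel, we let each sentence assert that it has no certificate.

**Proposition 2.** *There is a single $T\in\mathcal T$ such that for every $n\ge1$, the set $\Pi_n(T)\setminus\Sigma_n(T)$ contains a first-order $\Pi_n$ sentence.*

*Proof.* Regard the closed terms as a tree with root $0$, in which the children of $t$ are the terms $\langle t,u\rangle$. Choose distinct children $r_1,r_2,\dots$ of $0$. Set $\varphi_n=\pi_n(r_n)$ and give $r_n$ the label $(n,\{\neg\varphi_n\})$. Whenever $t$ has a label $(k+1,D)$ with $k\ge1$, give its children labels $(k,E)$, with $E$ running through all finite subsets of $\widetilde\Pi_k$ that refute $D$. No term is labelled twice.

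Define $\mathfrak M$ by recursion on length as in Lemma 2. Make $P0$ false, and make $P\langle t,u\rangle$ true iff $t$ has a label $(1,D)$ and $E_{\langle t,u\rangle}$ refutes $D$. We claim that if $t$ has label $(k,D)$, then

$$\mathfrak M\models\pi_k(t)\quad\text{iff}\quad D\text{ is not }(k-1)\text{-refuted in }\mathfrak M .$$

For $k=1$ this holds because the sets $E_{\langle t,u\rangle}$ are true and every true finite set of basic sentences is included in one of them. Assume the claim for $k$, and let $t$ have label $(k+1,D)$. If a child $s$ of $t$ has label $(k,E)$, then $E\subseteq\widetilde\Pi_k$, so by Lemma 1, $\pi_k(s)$ is true iff $E$ is. The claim for $t$ now follows from $(*)$.

At $r_n$, the claim says that $\varphi_n$ is true in $\mathfrak M$ iff it has no $(n-1)$-certificate in $\mathfrak M$. A sentence with a certificate is true, so $\varphi_n$ has no $(n-1)$-certificate, and hence is true. Since $\varphi_n\in\widetilde\Pi_n$, Lemma 3 gives $\varphi_n\in\Pi_n(T_{\mathfrak M})\setminus\Sigma_n(T_{\mathfrak M})$. ∎

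Finally, the theorem from which the original proof starts can now be derived. Assignments of truth values to the sentences $Pt$ identify $\mathcal W$ with the Cantor space.

**Corollary 2.** *For every $n\ge1$, the set of worlds that satisfy $\pi_n(0)$ is $\mathbf\Pi^0_n$ but not $\mathbf\Sigma^0_n$.*

*Proof.* It is $\mathbf\Pi^0_n$ by $(*)$. An open set is defined by a countable disjunction of finite conjunctions of basic sentences. A $\mathbf\Sigma^0_{k+1}$ set is defined by a countable disjunction of negations of sentences that define $\mathbf\Sigma^0_k$ sets. By induction, every $\mathbf\Sigma^0_n$ set is thus defined by a sentence that belongs to $\widetilde\Sigma_n$ whenever $\mathcal L$ contains it. If the set in question were $\mathbf\Sigma^0_n$, then for a countable fragment containing its defining sentence we would have $\pi_n(0)\in\widetilde\Sigma_n$, contrary to Proposition 1. ∎

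## 6 Conclusion

The second question of the introduction has a positive answer. A sentence on a $\widetilde\Pi$ level above the observations is true exactly when none of its refuters from the level below is true. The sentence $\pi_{n+1}(t)$ is true exactly when none of the sentences $\pi_n(\langle t,u\rangle)$ is true. Matching the two lists moves the problem down one level, and at the bottom an atomic sentence can simply record whether the observations about shorter terms have already produced a refutation. The hierarchies of [5] therefore fail to collapse even when there are no axioms and every Herbrand structure is a possible world.
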